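\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}
\newcommand{\opt}{\textnormal{opt}}
\newcommand{\eff}{\textnormal{eff}}
\newcommand{\Abar}{\overline{\mat{A}}}
\newcommand{\bbar}{\overline{\mat{b}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Counting Proof for Ridge Leverage Score Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ridge regression problem can be solved to relative error by sampling a few
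of its rows according to approximate ridge leverage scores.
Fahrbach, Ghadiri, and Fu proved this in order to speed up the core update in
Tucker decomposition.
Their analysis, like the later ones we know, takes its hardest step from the
theory of matrix concentration.
We replace that theory by a count.
After the sampled rows are turned into contractions, we expand an exponential
into products and observe that a factor occurring only once averages to a
scalar.
The multinomial theorem then gives the required eigenvalue bound, with no use
of the Golden--Thompson inequality, Lieb's theorem, or symmetrization.
The result is a short, self-contained proof of their theorem for the same
algorithm, sample size, and failure probability.
We also deduce their guarantee for the core tensor update.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Row sampling is a basic way to solve regression problems that are too tall to
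read in full.
Tucker decomposition is a good example, since fitting the core tensor is a
ridge regression problem with one row for each entry of the data.
\citet{fgf21} showed that any ridge regression problem in $d$ variables can be
solved to within a factor of $1+\varepsilon$, with probability $1-\delta$,
from
\[
  O\bigl(d\max\{1/\beta,1\}\max\{\ln(d/\delta),1/(\delta\varepsilon)\}\bigr)
\]
random rows, where $\beta$ measures the quality of the available
\emph{ridge leverage score} estimates.
Their fast core update is an application of this theorem.

Two estimates lie behind such a result.
The first says that the sampled gradient is small at the true optimum, and it
is a variance calculation.
The second says that the sampled objective keeps a constant fraction of its
curvature in every direction.
This is where the difficulty lies, because it concerns the least eigenvalue of
a sum of random matrices that do not commute.
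It is normally quoted from a matrix Chernoff or Bernstein inequality, which in
turn rests on a substantial theorem of matrix analysis.
Those inequalities allow summands with arbitrary means.
In leverage score sampling, however, each summand has mean proportional to the
identity, and the identity commutes with everything.
We show that this fact alone disposes of the noncommutativity.

\subsection{Our Contributions}

The statements in this paper are known, and our contribution is a simpler
proof. It has three parts.

\begin{enumerate}
\item We prove the eigenvalue estimate by counting the factors that occur
  exactly once in a product (Lemma~\ref{lem:eigenvalue}).
  This is the new step.
  The only inequality it needs about matrix products is that a product of
  $r\times r$ contractions has trace at most $r$.

\item We combine it with the classical variance calculation to prove the main
  theorem of \citet[Section~3]{fgf21} at full strength
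  (Theorem~\ref{thm:ridge}).
  The proof quotes nothing beyond basic linear algebra and Markov's
  inequality.
  It covers every $\lambda\ge0$, including rank-deficient problems.

\item We derive the accuracy, time, and space bounds for their core tensor
  update (Theorem~\ref{thm:core}).
  The only outside tools here are standard routines for discrete sampling and
  fast matrix arithmetic.
\end{enumerate}

\subsection{Related Works}

\paragraph{Sampling for Regression.}
The reduction to a gradient estimate and an eigenvalue estimate is due to
\citet{sarlos06} and \citet{dmms11}, and the gradient estimate is a case of
the approximate matrix multiplication bound of \citet{dkm06}.
We keep both ideas and prove the few lines of them that we need.
Ridge leverage scores were introduced by \citet{am15}.
The augmented distribution, and its comparison with the true scores, come from
\citet{fgf21}.
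That paper and its sequel~\citep{ffg22} obtain the eigenvalue estimate from a
subspace embedding theorem in \citet{woodruff14}.
The closest work, and the simplest complete analysis we know, is the revised
note of \citet{lk22}.
It uses only the lower tail of the matrix Chernoff bound, which it cites
without proof.
The recent analysis of constrained regression by \citet{gkmmz26} is likewise
built on an embedding guarantee and a second moment bound.

\paragraph{Matrix Concentration.}
\citet{rudelson99} treated isotropic sampling with the noncommutative
Khintchine inequality.
The arguments of \citet{aw02} and \citet{oliveira10} use the Golden--Thompson
inequality, and that of \citet{tropp12} uses Lieb's concavity theorem.
\citet{mjcft14} avoid both by developing matrix exchangeable pairs and a mean
value trace inequality.
The elementary approach of \citet{tropp15} bounds the expected norm through
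symmetrization, an arithmetic--geometric mean trace inequality, and a matrix
Khintchine inequality.
These methods prove much more than regression requires, and our argument uses
none of the tools just listed.

\paragraph{Ideas Used in the Count.}
Applying Markov's inequality to a trace exponential is the idea of
\citet{aw02}.
Expanding a trace and singling out the variables that occur once is the first
step of the moment method~\citep{wigner55}.
There the variables are centered and such terms vanish, whereas we do not
center and instead gain a factor from each such variable.
Related expansions give scalar Chernoff bounds~\citep{ik10,hh15}.
Our contractions are damped steps of the randomized Kaczmarz
method~\citep{sv09}, and products of independent contractions were studied by
\citet{hntw20}.
We have not seen these ideas combined as in Lemma~\ref{lem:eigenvalue}.

\section{Preliminaries}
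\label{sec:preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and use $\norm{\cdot}$ for the Euclidean norm of
a vector and the operator norm of a matrix.
A \emph{contraction} is a square matrix of norm at most one.
A product of $r\times r$ contractions is a contraction, so its diagonal
entries are at most one and its trace is at most $r$.
The pseudoinverse of $\mat{M}$ is $\mat{M}^+$.
If $\mat{M}$ is symmetric, its least eigenvalue is $\lambda_{\min}(\mat{M})$.
Throughout, $\varepsilon,\delta\in(0,1)$.

\paragraph{Ridge Regression.}
Fix a nonzero matrix $\mat{A}\in\R^{n\times d}$, a vector $\mat{b}\in\R^n$,
and $\lambda\ge0$. The loss is
\[
  f(\mat{x})
  =\norm{\mat{A}\mat{x}-\mat{b}}^2+\lambda\norm{\mat{x}}^2
  =\norm{\Abar\mat{x}-\bbar}^2,
  \qquad
  \Abar=\begin{bmatrix}\mat{A}\\ \sqrt{\lambda}\,\mat{I}_d\end{bmatrix},
  \quad
  \bbar=\begin{bmatrix}\mat{b}\\ \mat{0}\end{bmatrix}.
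\]
Let $\mat{x}_\opt$ minimize $f$.
We call $\mat{x}$ a \emph{$(1+\varepsilon)$-approximation} if
$f(\mat{x})\le(1+\varepsilon)f(\mat{x}_\opt)$.

\paragraph{Ridge Leverage Scores.}
Row $\mat{a}_{j:}$ has \emph{ridge leverage score}
$\ell_j^\lambda(\mat{A})
=\mat{a}_{j:}(\mat{A}^\T\mat{A}+\lambda\mat{I})^+\mat{a}_{j:}^\T$,
and the sum of these scores is the \emph{effective dimension} $d_\eff$.
For $\beta>0$, a probability vector $\mat{q}\in\R^n$ is a
\emph{$\beta$-overestimate} if
$q_j\ge\beta\,\ell_j^\lambda(\mat{A})/d_\eff$ for all $j$.
Unnormalized estimates are first divided by their sum.

Let $r=\rank(\Abar)$, let the columns of $\mat{U}\in\R^{(n+d)\times r}$ be an
orthonormal basis of the column space of $\Abar$, and let $\mat{u}_j^\T$ be
row $j$ of $\mat{U}$.
Reading off the diagonal of the orthogonal projection
$\mat{U}\mat{U}^\T=\Abar(\mat{A}^\T\mat{A}+\lambda\mat{I})^+\Abar^\T$,
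whose trace is $r\le d$, gives $d_\eff\le d$ and
\begin{equation}
\label{eqn:scores}
  \norm{\mat{u}_j}^2=\ell_j^\lambda(\mat{A})\quad(j\le n),
  \qquad
  \norm{\mat{u}_j}^2\le\min\{1,d-d_\eff\}\quad(j>n).
\end{equation}

\paragraph{Row Sampling.}
Given a probability vector $\mat{p}\in\R^{n+d}$, draw $j_1,\dots,j_s$
independently from $\mat{p}$. The \emph{sketched loss} is
\begin{equation}
\label{eqn:sketch}
  \tilde f(\mat{x})
  =\frac1s\sum_{i=1}^s\frac{(\Abar\mat{x}-\bbar)_{j_i}^2}{p_{j_i}}.
\end{equation}
Equivalently,
$\tilde f(\mat{x})=\norm{\mat{S}\Abar\mat{x}-\mat{S}\bbar}^2$,
where row $i$ of $\mat{S}$ has the single nonzero entry $1/\sqrt{sp_{j_i}}$ in
column $j_i$.

\section{Approximate Ridge Regression by Counting}
\label{sec:ridge}

We begin with the eigenvalue estimate.
To see the idea, suppose that $\mat{Q}_1,\mat{Q}_2,\dots$ are independent
random contractions with mean $c\mat{I}$, where $c\ge0$. Then, for example,
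\[
  \E\tr(\mat{Q}_1\mat{Q}_2\mat{Q}_3\mat{Q}_1\mat{Q}_4\mat{Q}_3)
  =c^2\,\E\tr(\mat{Q}_1\mat{Q}_3\mat{Q}_1\mat{Q}_3)
  \le c^2r.
\]
The bound does not depend on the order of the factors, so such bounds can be
summed as though the matrices commuted.

\begin{lemma}
\label{lem:eigenvalue}
Let $\mat{v}_1,\dots,\mat{v}_s\in\R^r$ be independent random vectors with
$\E[\mat{v}_i\mat{v}_i^\T]=\mat{I}$ and $\norm{\mat{v}_i}^2\le\kappa$, and let
$\mat{H}=\frac1s\sum_{i=1}^s\mat{v}_i\mat{v}_i^\T$.
For every $\gamma\in(0,1)$,
\[
  \Pr\bigl(\lambda_{\min}(\mat{H})\le1-\gamma\bigr)
  \le r\,e^{-\gamma^2s/(4\kappa)}.
\]
\end{lemma}

\begin{proof}
Put $\eta=1/\kappa$, and note that $\eta\le1$ because
$\kappa\ge\E\norm{\mat{v}_i}^2=r$.
The matrices $\mat{Q}_i=\mat{I}-\eta\mat{v}_i\mat{v}_i^\T$ are independent
contractions with mean $(1-\eta)\mat{I}$.

Consider a product $\mat{Q}_{i_1}\cdots\mat{Q}_{i_k}$ in which index $i$
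occurs $m_i$ times.
It is linear in each $\mat{Q}_i$ with $m_i=1$, so averaging over these
matrices replaces each of them by the scalar $1-\eta\ge0$.
What remains is a product of contractions. Hence
\[
  \E\tr(\mat{Q}_{i_1}\cdots\mat{Q}_{i_k})\le r\prod_{i=1}^s c_{m_i},
  \qquad\text{where $c_1=1-\eta$ and $c_m=1$ for $m\ne1$.}
\]
Exactly $k!/(m_1!\cdots m_s!)$ terms in the expansion of
$(\mat{Q}_1+\dots+\mat{Q}_s)^k$ have these multiplicities.
For $\theta>0$, the exponential series therefore gives
\[
  \E\tr e^{\theta(\mat{Q}_1+\dots+\mat{Q}_s)}
  \le r\sum_{m_1,\dots,m_s\ge0}\ \prod_{i=1}^s
      \frac{c_{m_i}\theta^{m_i}}{m_i!}
  =r\,(e^\theta-\eta\theta)^s.
\]
(We may average term by term, since the $k$-th term is at most
$r(\theta s)^k/k!$ in absolute value.)
Now $\sum_i\mat{Q}_i=s\mat{I}-\eta s\mat{H}$, so dividing by $e^{\theta s}$
yields
\[
  \E\tr e^{-\theta\eta s\mat{H}}
  \le r\,(1-\eta\theta e^{-\theta})^s
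  \le r\,e^{-\theta\eta s(1-\theta)}.
\]
The trace on the left is always positive, and it is at least
$e^{-\theta\eta s(1-\gamma)}$ when $\lambda_{\min}(\mat{H})\le1-\gamma$.
By Markov's inequality, this event has probability at most
$r\,e^{-\theta\eta s(\gamma-\theta)}$. Take $\theta=\gamma/2$.
\end{proof}

The count loses little.
When $\kappa\ge2$, the same proof works with $\eta=2/\kappa$ and gives
$r\,e^{-\gamma^2s/(2\kappa)}$, which is the usual simplified form of the
matrix Chernoff lower tail.
We do not need this refinement.

Adding the variance calculation gives a guarantee for any distribution that
dominates the row norms of $\mat{U}$.
Appendix~\ref{app:ridge} contains the short proofs of this lemma and of the
theorem that follows it.

\begin{lemma}
\label{lem:regression}
Suppose that $\norm{\mat{u}_j}^2\le\kappa p_j$ for all $j\in[n+d]$, and that
\[
  s\ge4\kappa\max\{9\ln(4d/\delta),\,1/(\delta\varepsilon)\}.
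\]
Then, with probability at least $1-\delta$, every minimizer of $\tilde f$ is a
$(1+\varepsilon)$-approximation.
\end{lemma}

Algorithm~\ref{alg:ridge} is Algorithm~1 of \citet{fgf21}, with their
constants unchanged and their augmented distribution written out.
Its input includes a number $d'_\eff\in[0,d_\eff]$, which may always be taken
to be zero.

\begin{algorithm}[H]
\caption{The sampling algorithm of \citet{fgf21}.}
\label{alg:ridge}
\begin{algorithmic}[1]
\Require $\mat{A}$, $\mat{b}$, $\lambda$, a $\beta$-overestimate $\mat{q}$,
  $d'_\eff$, $\varepsilon$, $\delta$
\State $\mu\gets\min\{1,d-d'_\eff\}$ and
  $\beta'\gets\min\{\beta,1\}/(1+\mu)$
\State $s\gets\lceil(4d/\beta')
  \max\{420\ln(4d/\delta),1/(\delta\varepsilon)\}\rceil$
\State Define $p_j=q_j/(1+\mu)$ for $j\le n$, and $p_j=\mu/(d(1+\mu))$ for
  $n<j\le n+d$
\State Draw $j_1,\dots,j_s$ independently from $\mat{p}$
\State \Return a minimizer $\tilde{\mat{x}}$ of the sketched
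  loss~\eqref{eqn:sketch}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:ridge}
Algorithm~\ref{alg:ridge} uses
$s=O(d\max\{1/\beta,1\}\max\{\ln(d/\delta),1/(\delta\varepsilon)\})$ rows.
With probability at least $1-\delta$, its output satisfies
\[
  \norm{\mat{A}\tilde{\mat{x}}-\mat{b}}^2+\lambda\norm{\tilde{\mat{x}}}^2
  \le(1+\varepsilon)
  \bigl(\norm{\mat{A}\mat{x}_\opt-\mat{b}}^2
        +\lambda\norm{\mat{x}_\opt}^2\bigr).
\]
If one draw from $\mat{p}$ costs $t$ and an $s\times d$ least squares problem
costs $T(s,d)$, then the total cost is $O(st+T(s,d))$.
\end{theorem}

To deduce the theorem from Lemma~\ref{lem:regression}, one only checks that
$\kappa=d/\beta'$ is admissible.
In particular, the constant $420$ on Line~2 could be lowered to $9$.
\citet{lk22} have already noted that the matrix Chernoff bound gives a saving
of this kind.

\section{Application to Tucker Decomposition}
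\label{sec:tucker}

Let $\mathcal{X}\in\R^{I_1\times\dots\times I_N}$ be a tensor, and fix nonzero
factor matrices $\mat{A}^{(k)}\in\R^{I_k\times R_k}$ for $k\in[N]$.
Finding the best regularized core tensor is the ridge regression problem whose
response vector lists the entries of $\mathcal{X}$ and whose design matrix is
\[
  \mat{K}=\mat{A}^{(1)}\otimes\dots\otimes\mat{A}^{(N)}.
\]
It has $R=R_1\cdots R_N$ unknowns.
The unregularized scores $\ell^0_j(\mat{K})$ factor over the $N$
modes~\citep{cppl16,djssw19}, so rows can be drawn without forming $\mat{K}$.
Algorithm~\ref{alg:core} is the resulting update of
\citet[Algorithm~3]{fgf21}, in which $d'_\eff=0$ and $\beta'=1/2$.

\begin{algorithm}[H]
\caption{The core tensor update of \citet{fgf21}.}
\label{alg:core}
\begin{algorithmic}[1]
\Require $\mathcal{X}$, $\mat{A}^{(1)},\dots,\mat{A}^{(N)}$, $\lambda$,
  $\varepsilon$, $\delta$
\State Compute $q^{(k)}_i\gets\ell^0_i(\mat{A}^{(k)})/\rank(\mat{A}^{(k)})$
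  for $k\in[N]$ and $i\in[I_k]$
\State Define $p_j=\frac12\prod_kq^{(k)}_{i_k}$ for row $j=(i_1,\dots,i_N)$
  of $\mat{K}$, and $p_j=\frac1{2R}$ for each appended row
\State Draw $s=\lceil8R\max\{420\ln(4R/\delta),1/(\delta\varepsilon)\}\rceil$
  indices independently from $\mat{p}$
\State \Return a minimizer of the sketched loss~\eqref{eqn:sketch}, reshaped
  into a core tensor
\end{algorithmic}
\end{algorithm}

We count arithmetic operations and working space, with random access to
$\mathcal{X}$.
Let $\omega>2$ be an exponent attained by a fast matrix multiplication
algorithm, for instance one with $\omega<2.373$~\citep{avw21}.
The original time bound has no term for writing down the $N$ indices of a
sample, so we read it under the convention $N=O(R)$.
This holds for tensors of fixed order, and also whenever every $R_k\ge2$.
Without the convention, one adds $O(sN)$ to the time.

\begin{theorem}
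\label{thm:core}
With probability at least $1-\delta$, the core returned by
Algorithm~\ref{alg:core} is a $(1+\varepsilon)$-approximation.
It can be computed in time
\[
  O\Bigl(R^\omega\max\{\ln(R/\delta),1/(\delta\varepsilon)\}
         +\sum_{k=1}^NI_kR_k^2\Bigr)
\]
and space $O(R^2+\sum_{k=1}^NI_kR_k)$.
\end{theorem}

The accuracy claim is Lemma~\ref{lem:regression} with $\kappa=2R$, and the
resource bounds come from handling the samples $R$ at a time.
Appendix~\ref{app:tucker} gives the details.

\section{Conclusion}
\label{sec:conclusion}

The guarantee for ridge leverage score sampling follows from a variance
calculation and a multinomial count.
The count uses two features of the problem: only the least eigenvalue of the
sketch matters, and the summands have scalar means once the design matrix is
orthonormalized.
It is not a substitute for general matrix concentration, and we have not
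proved a two-sided subspace embedding.
Neither is needed for the regression theorem or for the core tensor update.

\appendix

\section{Remaining Analysis from Section~\ref{sec:ridge}}
\label{app:ridge}

\subsection{Sampled Least Squares}

\begin{proof}[Proof of Lemma~\ref{lem:regression}]
Let $\mat{w}=\bbar-\Abar\mat{x}_\opt$ be the optimal residual, so that
$\mat{U}^\T\mat{w}=\mat{0}$.
Write $\Abar(\mat{x}-\mat{x}_\opt)=\mat{U}\mat{z}$.
As $\mat{x}$ ranges over $\R^d$, the vector $\mat{z}$ ranges over all of
$\R^r$.
With $\mat{v}_i=\mat{u}_{j_i}/\sqrt{p_{j_i}}$ and
$y_i=w_{j_i}/\sqrt{p_{j_i}}$, the two losses become
\[
  f(\mat{x})=\norm{\mat{z}}^2+\norm{\mat{w}}^2,
  \qquad
  \tilde f(\mat{x})=\frac1s\sum_{i=1}^s(\mat{v}_i^\T\mat{z}-y_i)^2.
\]
Every minimizer of $\tilde f$ thus satisfies $\mat{H}\mat{z}=\mat{g}$, where
$\mat{H}=\frac1s\sum_i\mat{v}_i\mat{v}_i^\T$ and
$\mat{g}=\frac1s\sum_iy_i\mat{v}_i$.

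By hypothesis $\norm{\mat{v}_i}^2\le\kappa$, and $\mat{u}_j=\mat{0}$ whenever
$p_j=0$. Summing over the support of $\mat{p}$ gives
\[
  \E[\mat{v}_i\mat{v}_i^\T]=\mat{U}^\T\mat{U}=\mat{I},
  \qquad
  \E[y_i\mat{v}_i]=\mat{U}^\T\mat{w}=\mat{0},
  \qquad
  \E[y_i^2]\le\norm{\mat{w}}^2.
\]
The terms of $\mat{g}$ are independent and centered, so
$\E\norm{\mat{g}}^2=\frac1s\E\norm{y_1\mat{v}_1}^2
\le\kappa\norm{\mat{w}}^2/s$.
Markov's inequality and Lemma~\ref{lem:eigenvalue} with $\gamma=1/3$ now give
\[
  \Pr\Bigl(\norm{\mat{g}}^2>\tfrac49\varepsilon\norm{\mat{w}}^2\Bigr)
  \le\frac{9\kappa}{4\varepsilon s}\le\frac{9\delta}{16},
  \qquad
  \Pr\Bigl(\lambda_{\min}(\mat{H})\le\tfrac23\Bigr)
  \le d\,e^{-s/(36\kappa)}\le\frac{\delta}{4}.
\]
(If $\mat{w}=\mat{0}$, then $\mat{g}=\mat{0}$ and the first event is empty.)
With probability at least $1-\delta$ neither event occurs, and then
$\norm{\mat{z}}^2\le\frac94\norm{\mat{g}}^2\le\varepsilon\norm{\mat{w}}^2$.
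Hence
$f(\mat{x})\le(1+\varepsilon)\norm{\mat{w}}^2=(1+\varepsilon)f(\mat{x}_\opt)$.
\end{proof}

\subsection{The Augmented Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Let $\kappa=d/\beta'=d(1+\mu)\max\{1/\beta,1\}$.
By~\eqref{eqn:scores} and $d'_\eff\le d_\eff\le d$,
\[
  \kappa p_j\ge\frac{d\,q_j}{\beta}\ge\ell^\lambda_j(\mat{A})
  =\norm{\mat{u}_j}^2\quad(j\le n),
  \qquad
  \kappa p_j\ge\mu\ge\norm{\mat{u}_j}^2\quad(j>n).
\]
Lemma~\ref{lem:regression} therefore applies to the value of $s$ on Line~2.
The bound on $s$ follows from $\mu\le1$.
The algorithm makes $s$ draws and solves one $s\times d$ least squares
problem, each of whose entries is available in constant time.
This costs $O(st+T(s,d))$.
\end{proof}

\section{Remaining Analysis from Section~\ref{sec:tucker}}
\label{app:tucker}

We use two standard routines.
The alias method preprocesses a distribution on $I$ points in $O(I)$ time and
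space, after which each draw takes constant time~\citep{vose91}.
A consistent $R\times R$ linear system, singular or not, can be solved in
$O(R^\omega)$ time~\citep{imh82}.
This solver and fast matrix multiplication are block recursions that run in
$O(R^2)$ space.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
\textbf{Accuracy.}
Let the columns of $\mat{U}^{(k)}$ be an orthonormal basis of the column space
of $\mat{A}^{(k)}$.
Then the columns of $\mat{U}^{(1)}\otimes\dots\otimes\mat{U}^{(N)}$ are an
orthonormal basis of the column space of $\mat{K}$.
Counting columns gives $\rank(\mat{K})=\prod_k\rank(\mat{A}^{(k)})$, and
taking squared row norms gives
$\ell^0_j(\mat{K})=\prod_k\ell^0_{i_k}(\mat{A}^{(k)})$ for
$j=(i_1,\dots,i_N)$.
For every row $j$ of $\mat{K}$, it follows that
\[
  2R\,p_j=\frac{R}{\rank(\mat{K})}\,\ell^0_j(\mat{K})
  \ge\ell^0_j(\mat{K})\ge\ell^\lambda_j(\mat{K}).
\]
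The last step holds because each row lies in the range of
$\mat{K}^\T\mat{K}$, and on that range regularization replaces each eigenvalue
$1/\sigma^2$ of $(\mat{K}^\T\mat{K})^+$ by $1/(\sigma^2+\lambda)$.
For an appended row, $2R\,p_j=1$.
By~\eqref{eqn:scores}, Lemma~\ref{lem:regression} applies with
$\mat{A}=\mat{K}$, $d=R$, and $\kappa=2R$.

\textbf{Time and space.}
Gram--Schmidt produces the bases $\mat{U}^{(k)}$, and from them the
distributions $\mat{q}^{(k)}$ and their alias tables, in
$O(\sum_kI_kR_k^2)$ time and $O(\sum_kI_kR_k)$ space.
A draw from $\mat{p}$ and its probability then cost $O(N)$.
The corresponding row can be formed in $O(N+R)=O(R)$ time: multiply the
factors of length one first, after which each Kronecker product at least
doubles the length.

Process the rescaled samples in batches of $R$, padding the last batch with
zeros.
A batch consists of a matrix $\mat{B}\in\R^{R\times R}$ and responses
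$\mat{c}\in\R^R$.
Add $\mat{B}^\T\mat{B}$ and $\mat{B}^\T\mat{c}$ to two running totals and
discard the batch.
Each batch takes $O(R^\omega)$ time, and all batches share $O(R^2)$ space.
The final totals form the normal equations of the sketched problem, which are
consistent and can be solved within the same bounds.
There are
$\lceil s/R\rceil=O(\max\{\ln(R/\delta),1/(\delta\varepsilon)\})$ batches,
which gives the stated running time.
\end{proof}

\end{document}
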